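\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\A}{\mathcal A}
\newcommand{\Bn}{\mathcal B}

\begin{document}
\title[Calibrated Decentralization]{Calibrated Decentralization: Polynomial-Time Estimators for Instrumental Variable Quantile Regression and Other Conditional Moment Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When treatment effects vary with $p$ covariates, instrumental variable quantile regression (IVQR) is a non-convex problem with at least $p$ endogenous regressors. We show that it can be solved with time and sample size polynomial in $p$. The result covers conditional moment models with a fixed number of linear indices and arbitrary covariates. Its identification condition concerns only the model without covariates, and when it fails, GMM fails for every fixed choice of instruments. The estimator decentralizes the problem among a fixed number of players who learn by calibration. For a binary treatment without defiers, we show that the exponent of $p$ is polylogarithmic in the weakness of the instrument, and that statistical query algorithms need an exponent that is at least logarithmic.
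\end{abstract}
\maketitle

\section{Introduction}

The instrumental variable quantile regression (IVQR) model of Chernozhukov and Hansen (2005, 2006) describes how an endogenous treatment shifts the quantiles of an outcome. Its generalized method of moments (GMM) objective is neither smooth nor convex. A grid search copes with one or two endogenous regressors. Once the treatment effect may vary with covariates, however, every interaction is a further endogenous regressor, and the grid grows exponentially. Kaido and W\"uthrich (2021) write the estimator as the equilibrium of a game among quantile regressions. Their iteration converges when the best response map is a contraction, and they show that without covariates the absence of defiers makes it a local contraction. This leaves a basic question. If a model is well behaved without covariates, can it be estimated efficiently with many of them?

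In this paper, we show that it can, for a general class of conditional moment models. A parameter $\theta$ of fixed dimension is defined by moment conditions, and it depends on covariates $x\in\R^p$ through $\theta=B^{*\prime}x$. The rest of the distribution may depend on $x$ in any way. We assume the textbook identification conditions at each value of $x$, and that they survive the pooling of subpopulations that share a value of $\theta$. We construct an estimator that takes $O(N^3+N^2p)$ operations on $N$ observations and has error at most $\varepsilon$ once
\[
N\ge C\,(p/\varepsilon)^{C}.
\]
The constant $C$ depends only on the model without covariates. The covariates are arbitrary, the norm of $B^*$ is not restricted, the model may be overidentified, and no starting value is needed. Under regular designs, a fixed number of Newton steps gives the rate $\sqrt{p/N}$. The pooling condition is also needed by GMM: if it fails, no fixed set of instruments identifies the model, whatever computing time is available.

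The estimator keeps the idea of a game but changes what the players choose. They visit the observations in order and forecast the moment function of the next one. Their number therefore does not depend on $p$. In equilibrium their errors are nearly orthogonal to all polynomials of a fixed degree in $x$. The main step is to prove that this forces the forecasts to reveal $B^{*\prime}x$, for a degree that depends neither on $p$ nor on $\varepsilon$.

For a randomized binary instrument and a binary treatment without defiers, the theory is explicit. If $\kappa$ is a lower bound on the outcome density of compliers, multiplied by their share, then $(p/\varepsilon)^{O(\log^2(1/\kappa))}$ observations and operations suffice. Conversely, every statistical query algorithm has cost $p^{\Omega(\log(1/\kappa))}$. In the examples behind this lower bound the usual IVQR equations have a spurious solution, so a faster solver for those equations would not give our result.

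\subsection{Literature}

Chernozhukov and Hansen (2006) use a grid search, Kaplan and Sun (2017) smooth the estimating equations, and Chen and Lee (2018) use mixed integer programming. Zhu (2018) proves that minimizing the sample objective is NP-hard for worst-case data, and combines a mixed integer starting value with Newton steps. W\"uthrich (2019) gives a closed form for binary treatments, whose inputs are conditional distribution functions that must be modeled or estimated nonparametrically. For general GMM problems, Forneron (2023) obtains global convergence by adding a search over the parameter space. Forneron and Zhong (2023) obtain it from a global rank condition. That condition, like the contraction condition of Kaido and W\"uthrich (2021), is imposed on the full system of unconditional moments. Lewis and Syrgkanis (2018) select instruments in a zero-sum game, but the estimator's side of that game remains non-convex for IVQR. To our knowledge, no earlier result derives polynomial time and sample size for such models from conditions on the model without covariates.

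Calibrated learning in games is due to Foster and Vohra (1997). Our rule of play is defensive forecasting (Vovk, Takemura and Shafer, 2005), with interpolation weights as in Kakade and Foster (2008) and a boundary argument as in Foster and Hart (2021). See also H\'ebert-Johnson et al.\ (2018) and Farina and Perdomo (2026). Lemma \ref{lem:play} is a version of their guarantees, and we do not claim it as new. Noarov and Roth (2023) link multicalibration of scalar functionals to the convexity of level sets (Osband, 1985), which is our pooling condition. Kakade et al.\ (2011) and Gollakota et al.\ (2023) learn a conditional mean with one index and a monotone link, the latter by calibration. Both rely on a convex surrogate loss. Diakonikolas, Kane and Ma (2026) study multi-index prediction with log-concave covariates. Our estimator needs neither a loss function nor a condition on the covariates.

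\subsection{Organization of the Paper}
Section \ref{sec:setup} describes the model. Section \ref{sec:id} studies identification. Section \ref{sec:game} introduces the game, Section \ref{sec:alg} the estimator, and Section \ref{sec:theory} the main theorems. Section \ref{sec:binary} treats binary treatments, and Section \ref{sec:concl} concludes. The proofs are in the appendix.

\section{Setup and Model}\label{sec:setup}

We observe independent random vectors $W_1,\dots,W_N$ and fixed covariates $x_1,\dots,x_N\in\R^p$, each with first coordinate one. Random covariates are handled by conditioning. Let $\Theta=[0,1]^J$, let $m(w,\theta)\in\R^L$ be a known residual, and put
\[
\psi_i(\theta)=E[m(W_i,\theta)].
\]
We write $|\cdot|$ for the Euclidean or Frobenius norm. Let $\M$ be a class of functions from $\Theta$ to $\R^L$. It describes the model without covariates.

\begin{assumption}\label{ass:model}
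There is a matrix $B^*\in\R^{p\times J}$ such that, for each $i$:
\begin{enumerate}
\item $\psi_i\in\M$, and $E|m(W_i,\theta)|^2\le1$ for all $\theta\in\Theta$;
\item $\theta_i^*:=B^{*\prime}x_i$ lies in $\Theta$, and $\psi_i(\theta_i^*)=0$.
\end{enumerate}
\end{assumption}

The unit cube and the bound one are normalizations. The leading example is IVQR with outcome $Y$, treatments $D\in\R^{J-1}$, instruments $Z$, and structural $\tau$-quantile $(1,d')B^{*\prime}x$. There
\[
m(W,\theta)=\big(1\{Y\le(1,D')\theta\}-\tau\big)\begin{pmatrix}1\\ Z\end{pmatrix},
\]
and there are $(J-1)p$ endogenous regressors. Linearity is required only at the quantile $\tau$. The residual may be discontinuous.

\begin{assumption}\label{ass:id}
The class $\M$ has the following properties.
\begin{enumerate}
\item Regularity: $\M$ is compact in $C^1(\Theta;\R^L)$.
\item Identification: each $\psi\in\M$ has exactly one zero, and its Jacobian $\nabla\psi$ has full column rank there.
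\item Pooling: for each $t\in\Theta$, the set $\M_t=\{\psi\in\M:\psi(t)=0\}$ is convex.
\end{enumerate}
\end{assumption}

The first part holds for closed bounded classes with uniformly Lipschitz Jacobians. The second is the usual pair of global and local identification conditions. The third holds automatically when the maintained restrictions are convex. Examples are a positive lower bound on $\nabla\psi+\nabla\psi'$, uniform diagonal dominance of $\nabla\psi$ with a positive diagonal, and the restrictions of Section \ref{sec:binary}. The third part is also automatic when $\M_t$ is a singleton, as in a regression $E[W_i]=g(B^{*\prime}x_i)$ with a known link $g$.

We measure error by $\|B\|_N=(N^{-1}\sum_i|B'x_i|^2)^{1/2}$. An operation is an arithmetic operation, a comparison, or an evaluation of $m$. The class $\M$, and hence $J$ and $L$, is fixed while $p$ and $N$ vary.

\section{Identification by Polynomial Instruments}\label{sec:id}

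A finite set of instruments may lose the identifying power of a conditional moment restriction (Dom\'inguez and Lobato, 2004). Under Assumption \ref{ass:id}, polynomials of a fixed degree retain it.

\begin{proposition}\label{prop:cert}
Suppose that Assumption \ref{ass:id} holds. There are an odd integer $k$, a constant $C_0$ and a polynomial map $\Phi:\R^J\times\R^J\to\R^L$ such that, for all $\theta,t\in\Theta$ and $\psi\in\M_t$,
\begin{equation}\label{eq:cert}
\Phi(\theta,t)'\psi(\theta)\ge|\theta-t|^{k+1},\qquad |\Phi(\theta,t)|\le C_0|\theta-t|^k.
\end{equation}
\end{proposition}

The map $\Phi$ plays a role like that of a common polynomial Lyapunov function for a switched system (Mason, Boscain and Chitour, 2006). The inequality has no approximation error, which is why the degree will not depend on the desired accuracy. For a candidate $B$ with indices in $\Theta$, the function $x\mapsto\Phi(B'x,B^{*\prime}x)$ is a polynomial instrument that rejects $B$ unless $\|B-B^*\|_N=0$. The next result shows that GMM cannot do without pooling.

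\begin{proposition}\label{prop:nec}
Suppose that $\M$ satisfies the first two parts of Assumption \ref{ass:id}. Then one of the following holds.
\begin{enumerate}
\item[(i)] $\M$ is contained in a class that satisfies all of Assumption \ref{ass:id}.
\item[(ii)] For every nonatomic law of $X$ and every integrable instrument matrix $A(X)$, there are $t\in\Theta$ and a measurable assignment $x\mapsto\psi_x\in\M_t$ such that either $E[A(X)\psi_X(\theta)]=0$ for some $\theta\ne t$, or $E[A(X)\nabla\psi_X(t)]$ lacks full column rank.
\end{enumerate}
\end{proposition}

Proposition \ref{prop:cert} alone does not give an algorithm, because GMM with polynomial instruments is still a non-convex problem in $pJ$ unknowns.

\section{Decentralization}\label{sec:game}

There are $n\ge2$ players. Player $j$ chooses $u_j\in[0,1]$. The profile $u^i$ for observation $i$ is chosen before $W_i$ is read, and the players then receive a feedback vector $v(W_i,u^i)\in\R^n$. Write $\bar v_i(u)=E[v(W_i,u)]$. We require that, for all $i$, $j$ and $u$,
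\begin{equation}\label{eq:out}
E|v(W_i,u)|^2\le\sigma^2,\qquad \bar v_{ij}(u)\le0\ \text{ if }u_j=0,\qquad \bar v_{ij}(u)\ge0\ \text{ if }u_j=1.
\end{equation}

Fix a degree $K$. Let $H$ be the $N\times N$ hat matrix of the regression on all polynomials in $x_i$ of degree at most $K$. Set
\[
\gamma=\frac{2}{n(n+4)},\qquad h=\frac1{\lceil N^\gamma\rceil},\qquad h_0=\frac1{\lceil N^{1/n}\rceil}.
\]
For $a$ in the grid $\A=\{0,h,\dots,1\}^n$, let $\lambda_a(u)=\prod_j(1-|u_j-a_j|/h)_+$. These weights sum to one, and at most $2^n$ of them are nonzero. The players summarize the past by
\[
\varphi_i(u)=\sum_{s<i}H_{is}\sum_{a\in\A}\lambda_a(u)\lambda_a(u^s)\,v(W_s,u^s).
\]
This accumulates the feedback from earlier observations at which they played near $u$. Player $j$ wants to move down if $\varphi_{ij}(u)>0$ and up if $\varphi_{ij}(u)<0$. Her \emph{incentive} at $u$ is $|\varphi_{ij}(u)|$ if $0<u_j<1$. It is $(-\varphi_{ij}(u))_+$ if $u_j=0$, and $(\varphi_{ij}(u))_+$ if $u_j=1$. An equilibrium is a profile at which all incentives vanish.

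\medskip\noindent
\textsc{Calibrated dynamical system:} for $i=1,\dots,N$, let $u^i$ minimize the largest incentive over the grid $\{0,h_0,\dots,1\}^n$, with ties broken in a fixed order.

\begin{lemma}\label{lem:play}
Suppose that \eqref{eq:out} holds. For each $a\in\A$, let $f_a:\R^p\to\R^n$ be a nonrandom polynomial map of degree at most $K$ with $\max_i|f_a(x_i)|\le\bar f$. Then
\[
E\Big[\frac1N\sum_{i=1}^N\sum_{a\in\A}\lambda_a(u^i)\,f_a(x_i)'\bar v_i(u^i)\Big]\le C_n\,\sigma\bar f\,p^{K/2}N^{-\gamma},
\]
where $C_n$ depends only on $n$. The profiles are computed with $N$ evaluations of $v$ and $O(N^3+N^2p)$ further operations.
\end{lemma}

The players need not know the maps $f_a$, so these may depend on $B^*$.

\section{Sample Estimation Algorithms}\label{sec:alg}

The players will forecast a polynomial approximation of $\psi_i$. Fix an integer $\nu\ge1$. For $l\in\{0,\dots,\nu\}^J$, let
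\[
\beta_l(\theta)=\prod_{j=1}^J\binom{\nu}{l_j}\theta_j^{l_j}(1-\theta_j)^{\nu-l_j},\qquad (\Bn g)(\theta)=\sum_l\beta_l(\theta)\,g(l/\nu)
\]
be the Bernstein basis and operator. Take $n=L(\nu+1)^J$ players, and write a profile as $u=(u_l)_l$ with $u_l\in[0,1]^L$. It represents the forecast
\[
F_u(\theta)=\sum_l\beta_l(\theta)(6u_l-3\cdot\mathbf 1).
\]
For $a\in\A$, let $\theta_a$ minimize $|F_a(\theta)|$ over $\{0,h,\dots,1\}^J$. This is a GMM problem in $J$ unknowns. The feedback is
\begin{equation}\label{eq:feedback}
v_l(w,u)=6u_l-3\cdot\mathbf 1-m(w,l/\nu)-\sum_{a}\lambda_a(u)\big[m(w,\theta_a)-(\Bn m(w,\cdot))(\theta_a)\big].
\end{equation}
The last term corrects the approximation at the players' own solution. The approximation error then becomes a small multiple of the estimation error, so $\nu$ can stay fixed as $N$ grows. The estimator is computed in three steps.
\begin{enumerate}
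\item Run the calibrated dynamical system with the feedback \eqref{eq:feedback}.
\item Set $\hat\theta_i=\sum_a\lambda_a(u^i)\theta_a$.
\item Let $\hat B$ be a least squares coefficient matrix in the regression of $\hat\theta_i$ on $x_i$.
\end{enumerate}

\section{Finite Sample and Asymptotic Theory}\label{sec:theory}

\subsection{Arbitrary Covariates}
The following theorem is the main result.

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{ass:id} holds. There are integers $k,\nu,K$ and constants $C,\gamma>0$, depending only on $\M$, such that for all $p$, all $N$, and all covariates and distributions satisfying Assumption \ref{ass:model},
\[
E\|\hat B-B^*\|_N^{k+1}\le C\,p^{K/2}N^{-\gamma}.
\]
The estimator is computed in $O(N^3+N^2p)$ operations.
\end{theorem}

Together with Proposition \ref{prop:nec}, this is a dichotomy for regular identified classes. Either every fixed choice of instruments loses global or local identification somewhere in the model, or the model can be estimated to accuracy $\varepsilon$ with time and sample size polynomial in $p/\varepsilon$.

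\subsection{The Parametric Rate}
We now let $p$ and the distribution vary with $N$.

\begin{assumption}\label{ass:design}
The pairs $(X_i,W_i)$ are i.i.d., and Assumption \ref{ass:model} holds conditionally on the covariates. For a constant $\bar c$ and the integer $k$ of Proposition \ref{prop:cert}:
\begin{enumerate}
\item $|X|\le\bar c\sqrt p$, $E[XX']\succeq I/\bar c$, and $E|b'X|^{2k}\le\bar c$ for all unit vectors $b$;
\item $B^{*\prime}X$ is at distance at least $1/\bar c$ from the boundary of $\Theta$;
\item the Jacobians of the functions in $\M$ are $\bar c$-Lipschitz.
\end{enumerate}
\end{assumption}

We refine $\hat B$ by Newton steps, as Zhu (2018) does, but with polynomial instruments. Extend $m$ outside $\Theta$ by projection, identify matrices with vectors, and let
\[
g(B)=E[m(W,B'X)\otimes X^{\otimes K}],\qquad \Omega=I_L\otimes\big(E[X^{\otimes K}(X^{\otimes K})']+I\big).
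\]
Let $\Gamma$ be the Jacobian of $g$ at $B^*$ and $G=(\Gamma'\Omega^{-1}\Gamma)^{-1}\Gamma'\Omega^{-1}$. Split the sample into $T+2$ equal parts, where $T=\lceil(k+1)/(2\gamma)\rceil$. Compute $B_0=\hat B$ on the first. On the second, form $\hat G$ from the sample analog of $\Omega$ and from forward differences of the sample moments at $B_0$, with step $N^{-1/4}$. With $\hat g_t$ the sample moments on the $t$-th remaining part, set $B_t=B_{t-1}-\hat G\hat g_t(B_{t-1})$.

\begin{theorem}\label{thm:rate}
Suppose that Assumptions \ref{ass:id} and \ref{ass:design} hold. There is a constant $C_1$, depending only on $\M$, such that if $N\to\infty$ and $N\ge p^{C_1}$, then
\[
|B_T-B^*|=O_P\big(\sqrt{p/N}\big).
\]
The estimator $B_T$ is computed in $O(N^3)$ operations.
\end{theorem}

\section{Binary Treatments without Defiers}\label{sec:binary}

Let $D,Z\in\{0,1\}$, $Y\in[0,1]$, and $\theta=(\theta_0,\theta_1)$, where $\theta_d$ is the $\tau$-quantile of the potential outcome $Y_d$. For a given observation, let $f_{dz}$ be the density of $y\mapsto P(Y\le y,D=d\mid Z=z)$, and put
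\[
c_0=f_{00}-f_{01},\qquad c_1=f_{11}-f_{10},\qquad s_d=f_{d0}+f_{d1}.
\]
If there are no defiers (Imbens and Angrist, 1994), then $c_d$ is the share of compliers times their density of $Y_d$.

\begin{assumption}\label{ass:late}
There are $\kappa\in(0,1/2]$ and $B^*\in\R^{p\times2}$ such that, for each $i$:
\begin{enumerate}
\item $\pi_i=P(Z_i=1)$ is known and lies in $[\kappa,1-\kappa]$;
\item $\kappa\le c_d\le s_d\le1/\kappa$ on $[0,1]$ for $d=0,1$;
\item $\theta_i^*=B^{*\prime}x_i\in[0,1]^2$, and $P(Y_i\le\theta^*_{i,D_i}\mid Z_i=z)=\tau$ for $z=0,1$.
\end{enumerate}
\end{assumption}

The densities need not be continuous in $y$, and they may vary freely with $i$.

\subsection{A Two-Player Algorithm}
Here the players choose $\theta$ directly. One sets its level and the other sets the treatment effect:
\[
\theta(u)=(u_1,u_1)+(2u_2-1)\min(u_1,1-u_1)\,(1,-1).
\]
With $\pi_i$ included in $W_i$, their feedback is the sum and the difference of the two moments:
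\[
v(w,u)=\big(1\{y\le\theta_d(u)\}-\tau\big)\Big(\frac{1-z}{1-\pi}+\frac z\pi,\ \frac{1-z}{1-\pi}-\frac z\pi\Big)'.
\]
Run the calibrated dynamical system, and let $\hat B$ come from regressing $\theta(u^i)$ on $x_i$.

\begin{theorem}\label{thm:late}
Suppose that Assumption \ref{ass:late} holds, and let $K=(2\lceil\log_2(1/\kappa)\rceil+1)^2$. Then, for arbitrary covariates,
\[
E\|\hat B-B^*\|_N^{K+1}\le C_\kappa\,p^{K/2}N^{-1/6},\qquad \log C_\kappa=O(\log^3(1/\kappa)).
\]
\end{theorem}

The proof replaces Proposition \ref{prop:cert} by an explicit product of linear forms, modeled on Newman's (1964) rational approximation of $|x|$.

\subsection{A Lower Bound}
A statistical query algorithm (Kearns, 1998) adaptively chooses functions $q(X,W)\in[-1,1]$ and receives their expectations up to an arbitrary error of size at most $\epsilon$. This models procedures that use the data through sample averages, with $\epsilon^{-2}$ in the role of the sample size.

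\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Suppose that $k:=\lfloor c\log(1/\kappa)\rfloor\ge1$, and let $\varepsilon=1/(50\sqrt k)$. Let $p$ be large enough given $k$, and let $X$ be uniform on $\{1\}\times\{-1,1\}^{p-1}$. There is a family of IVQR models with rank invariance, no defiers and $\tau=\pi=1/2$, satisfying Assumption \ref{ass:late} given $X$, such that:
\begin{enumerate}
\item[(i)] In each model, some $\bar B$ with $|\bar B-B^*|>\varepsilon$ satisfies
\[
E\big[(1\{Y\le(\bar B'X)_D\}-\tau)\,1\{Z=z\}\,b(X)\big]=0
\]
for $z=0,1$ and all polynomials $b$ of degree at most $k$.
\item[(ii)] If an algorithm makes at most $Q$ queries of tolerance $\epsilon$ and, in each model, returns a matrix within $\varepsilon$ of $B^*$ with probability at least $1/2$, then $Q/\epsilon^2\ge c_k\,p^{k+1}$, where $c_k>0$ depends only on $k$.
\end{enumerate}
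\end{theorem}

Part (i) includes the usual instruments $(X,ZX)$. The absence of defiers therefore does not prevent the standard IVQR equations from having a spurious solution when there are interactions. Part (ii) shows that, for statistical query algorithms, the exponent of $p$ must depend on the model.

\section{Conclusion}\label{sec:concl}

In conditional moment models with a fixed number of linear indices, non-convexity does not create an exponential cost in the number of covariates. Identification without covariates, together with stability under pooling, is enough for estimation in polynomial time.

These are complexity results. The sample sizes that our bounds require are large, and the constants in Theorem \ref{thm:main} come from a compactness argument. We require identification at every covariate value, and we do not claim semiparametric efficiency. For binary treatments, the gap between the exponents $\log(1/\kappa)$ and $\log^2(1/\kappa)$ remains open.

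\appendix

\section{Proofs of Theoretical Results in Section \ref{sec:id}}

\begin{proof}[Proof of Proposition \ref{prop:cert}]
Let $\mathcal K$ be the compact set of triples $(t,\omega,s)$ with $t\in\Theta$, $|\omega|=1$, $s\in\R$ and $t+s\omega\in\Theta$. Define
\[
D\psi(t,\omega,s)=\int_0^1\nabla\psi(t+ys\omega)\,\omega\,dy.
\]
This is linear in $\psi$, and continuous and bounded on $\M\times\mathcal K$. For $\psi\in\M_t$ it equals $\psi(t+s\omega)/s$ if $s\ne0$, and $\nabla\psi(t)\omega$ if $s=0$. By Assumption \ref{ass:id}, the set $\{D\psi(t,\omega,s):\psi\in\M_t\}$ is compact and convex and does not contain zero. Hence some vector $\zeta$ has inner product greater than $2$ with each of its elements. If the set is empty, any $\zeta$ will do.

The same $\zeta$ works at all nearby points of $\mathcal K$. Otherwise there are $(t_j,\omega_j,s_j)\to(t,\omega,s)$ and $\psi_j\in\M_{t_j}$ with $\zeta'D\psi_j(t_j,\omega_j,s_j)\le2$. A limit point of $(\psi_j)$ lies in $\M_t$ and contradicts the choice of $\zeta$. A partition of unity now gives a continuous map $\zeta$ on $\mathcal K$ with the same property. By the Weierstrass theorem, there is a polynomial map $\zeta$ with
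\begin{equation}\label{eq:zeta}
\zeta(t,\omega,s)'D\psi(t,\omega,s)\ge1\qquad\text{for all }(t,\omega,s)\in\mathcal K,\ \psi\in\M_t.
\end{equation}
Since $D\psi(t,-\omega,-s)=-D\psi(t,\omega,s)$, we may replace $\zeta$ by $\frac12[\zeta(t,\omega,s)-\zeta(t,-\omega,-s)]$. Then $\zeta$ contains only monomials $t^\beta\omega^\alpha s^j$ for which $|\alpha|_1+j$ is odd.

Choose an odd $k\ge\deg\zeta$. With $\delta=\theta-t$, set
\[
\Phi(\theta,t)=|\delta|^k\zeta(t,\delta/|\delta|,|\delta|).
\]
Each monomial becomes $t^\beta\delta^\alpha|\delta|^{k+j-|\alpha|_1}$, and the last exponent is even and nonnegative. So $\Phi$ is a polynomial. Now \eqref{eq:cert} follows from \eqref{eq:zeta} and the boundedness of $\zeta$ on $\mathcal K$.

For later use, let $\Phi_0(t,\delta)=|\delta|^k\zeta(t,\delta/|\delta|,0)$ collect the terms with $j=0$. It is a polynomial of degree at most $\deg\Phi$. For all $t\in\Theta$, $\psi\in\M_t$ and $\delta\in\R^J$,
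\begin{equation}\label{eq:local}
\Phi_0(t,\delta)'\nabla\psi(t)\delta\ge|\delta|^{k+1},\qquad|\Phi_0(t,\delta)|\le C_0|\delta|^k.\qedhere
\end{equation}
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:nec}]
Let $\mathcal C_t$ be the closed convex hull of $\M_t$ in $C^1$, and let $\mathcal C=\bigcup_t\mathcal C_t$. It lies in the closed convex hull of $\M$, which is compact by Mazur's theorem. It is also closed. Indeed, let $\psi_j\in\mathcal C_{t_j}$ converge to $\psi$, with $t_j\to t$ along a subsequence. By compactness of $\M$, for each $\eta>0$ the set $\M_{t_j}$ eventually lies within $\eta$ of $\M_t$. Then $\mathcal C_{t_j}$ lies within $\eta$ of $\mathcal C_t$, so $\psi\in\mathcal C_t$. If every element of $\mathcal C$ has a unique zero with a Jacobian of full column rank, then (i) holds.

Otherwise there are $t$ and $\psi\in\mathcal C_t$ with $\ell(\psi)=0$, where $\ell$ is a map $\psi\mapsto\psi(\theta)$ with $\theta\ne t$ or $\psi\mapsto\nabla\psi(t)\omega$ with $\omega\ne0$. The set $\ell(\M_t)\subset\R^L$ is compact, so its convex hull is closed and contains zero. Thus $\sum_jw_j\ell(\psi^j)=0$ for a finite convex combination of elements $\psi^j\in\M_t$. By Lyapunov's convexity theorem, the covariate space has a partition $(E_j)$ with $E[A(X)1\{X\in E_j\}]=w_jE[A(X)]$. Set $\psi_x=\psi^j$ on $E_j$. Then $E[A(X)\ell(\psi_X)]=0$, which is (ii).
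\end{proof}

\section{Proofs of Theoretical Results in Section \ref{sec:game}}

\begin{proof}[Proof of Lemma \ref{lem:play}]
The rank $M$ of $H$ is at most $p^K$, because the first covariate is one. Let $e_i\in\R^M$ be the $i$-th row of a matrix whose columns are an orthonormal basis of the range of $H$. Then $H_{is}=e_i'e_s$ and $\sum_i|e_i|^2=M$. Write $v_s=v(W_s,u^s)$, and define
\[
S_{i,a}=\sum_{s\le i}\lambda_a(u^s)\,v_se_s',\qquad|S_i|^2=\sum_a|S_{i,a}|^2.
\]
Then $\varphi_i(u)=\sum_a\lambda_a(u)S_{i-1,a}e_i$, and
\begin{equation}\label{eq:pot}
|S_i|^2\le|S_{i-1}|^2+2\varphi_i(u^i)'v_i+|v_i|^2|e_i|^2.
\end{equation}

By Brouwer's theorem, the projection of $u-\varphi_i(u)$ on $[0,1]^n$ has a fixed point, and all incentives vanish there. Round this point to the grid of mesh $h_0$. Coordinates equal to $0$ or $1$ do not move, and for the other coordinates $\varphi_{ij}$ was zero. The value of $\varphi_i$ changes by at most $\eta_i:=2n(h_0/h)|e_i||S_{i-1}|$. So all incentives at the rounded point, and hence at $u^i$, are at most $\eta_i$. The sign conditions in \eqref{eq:out} then give
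\[
\varphi_i(u^i)'\bar v_i(u^i)\le\eta_i\sum_j|\bar v_{ij}(u^i)|\le\sqrt n\,\sigma\eta_i.
\]
Both $u^i$ and $\varphi_i$ depend only on $W_1,\dots,W_{i-1}$. Let $R^2=\max_iE|S_i|^2$. Taking expectations in \eqref{eq:pot}, summing, and using $\sum_i|e_i|\le\sqrt{NM}$, we get
\[
R^2\le4n^{3/2}\sigma(h_0/h)\sqrt{NM}\,R+\sigma^2M,\qquad\text{so}\qquad R\le C_n\sigma\sqrt{NM}\,(h_0/h+N^{-1/2}).
\]

Each coordinate of $(f_a(x_i))_i$ lies in the range of $H$. Hence $f_a(x_i)=P_ae_i$ for a matrix with $|P_a|^2\le N\bar f^2$. The expectation in the lemma equals $N^{-1}E\sum_a\operatorname{tr}(P_a'S_{N,a})$, which is at most $\bar fR\sqrt{|\A|/N}$. The bound follows from $|\A|\le(3N^\gamma)^n$, $h_0/h+N^{-1/2}\le3N^{\gamma-1/n}$, and $\gamma n/2+\gamma-1/n=-\gamma$.

The matrix $H$ is the projection on the range of $((x_i'x_s)^K)_{i,s}$, so it costs $O(N^3+N^2p)$ operations. In each round, the values of $\varphi_i$ on $\A$ cost $O(N)$ operations, and the search grid has $O(N)$ points.
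\end{proof}

\section{Proofs of Theoretical Results in Section \ref{sec:theory}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: Constants.} Take $\Phi,k,C_0$ from Proposition \ref{prop:cert}. Set $\Lambda=2C_0(4C_0)^k$, and choose $\eta>0$ with
\begin{equation}\label{eq:eta}
2C_0\eta+2^k\Lambda\eta^{k+1}\le1/4.
\end{equation}
A partial derivative of $\Bn\psi$ at $\theta$ is an average of difference quotients of $\psi$ with step $1/\nu$, at points whose mean squared distance from $\theta$ is $O(1/\nu)$. The Jacobians in $\M$ are bounded and equicontinuous. So we can fix $\nu$ such that $\psi-\Bn\psi$ is $\eta$-Lipschitz for every $\psi\in\M$. This determines $n$ and $\gamma$. Let $K=\max\{\deg\Phi,(k+1)J\nu\}$. Below, $C$ depends only on $\M$.

Since $|\psi_i|\le1$, the terms of \eqref{eq:feedback} that involve $m$ have a total mean with coordinates in $[-3,3]$. Hence \eqref{eq:out} holds with $\sigma\le C$.

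\emph{Step 2: Test functions.} Define $f_a(x)=(f_{a,l}(x))_l$ by
\[
f_{a,l}(x)=-\beta_l(\theta_a)\Phi(\theta_a,t)+\Lambda\beta_l(t)|F_a(t)|^{k-1}F_a(t),\qquad t=B^{*\prime}x.
\]
Since $k$ is odd, this is a polynomial in $x$ of degree at most $K$. It is bounded by $C$ at each $x_i$.

Fix $i$ and $u$, and write $\psi=\psi_i$, $t=\theta_i^*$ and $\lambda_a=\lambda_a(u)$. Put
\[
\delta_a=|\theta_a-t|,\qquad\bar\delta=\sum_a\lambda_a\delta_a,\qquad\rho_a=|F_a(t)|,\qquad\tilde\psi=\Bn\psi+\sum_a\lambda_a(\psi-\Bn\psi)(\theta_a).
\]
The Lipschitz property gives $|\tilde\psi(\theta)-\psi(\theta)|\le\eta\sum_a\lambda_a|\theta-\theta_a|$. In particular,
\begin{equation}\label{eq:anchor}
|\tilde\psi(t)|\le\eta\bar\delta,\qquad|\tilde\psi(\theta_a)-\psi(\theta_a)|\le\eta(\delta_a+\bar\delta).
\end{equation}
The $\beta_l$ sum to one, so $\sum_l\beta_l(\theta)\bar v_{i,l}(u)=F_u(\theta)-\tilde\psi(\theta)$. Therefore
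\[
f_a(x_i)'\bar v_i(u)=\Phi(\theta_a,t)'(\tilde\psi-F_u)(\theta_a)+\Lambda\rho_a^{k-1}F_a(t)'(F_u-\tilde\psi)(t).
\]

\emph{Step 3: A pointwise inequality.} If $\lambda_a>0$, then $\sup_\Theta|F_u-F_a|\le Ch$. By the definition of $\theta_a$, we also have $|F_a(\theta_a)|\le\rho_a+Ch$. With \eqref{eq:cert} and \eqref{eq:anchor}, this gives
\[
f_a(x_i)'\bar v_i(u)\ge\delta_a^{k+1}-C_0\delta_a^k\big(\eta\delta_a+\eta\bar\delta+\rho_a\big)+\Lambda\rho_a^{k+1}-\Lambda\rho_a^k\eta\bar\delta-Ch.
\]
Distinguishing whether $4C_0\rho_a\le\delta_a$, and whether $2\eta\bar\delta\le\rho_a$, we find
\[
C_0\delta_a^k\rho_a\le\tfrac14\delta_a^{k+1}+\tfrac\Lambda2\rho_a^{k+1},\qquad\rho_a^k\eta\bar\delta\le\tfrac12\rho_a^{k+1}+2^k(\eta\bar\delta)^{k+1}.
\]
The terms in $\rho_a$ cancel. By H\"older's inequality, both $\bar\delta^{k+1}$ and $\bar\delta\sum_a\lambda_a\delta_a^k$ are at most $\sum_a\lambda_a\delta_a^{k+1}$. Averaging over $a$ and using \eqref{eq:eta} and convexity,
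\[
\sum_a\lambda_af_a(x_i)'\bar v_i(u)\ge\frac12\sum_a\lambda_a\delta_a^{k+1}-Ch\ge\frac12\Big|\sum_a\lambda_a\theta_a-t\Big|^{k+1}-Ch.
\]

\emph{Step 4: Conclusion.} Take $u=u^i$ and apply Lemma \ref{lem:play}. Since $h\le N^{-\gamma}$,
\[
E\Big[\frac1N\sum_i|\hat\theta_i-\theta_i^*|^{k+1}\Big]\le Cp^{K/2}N^{-\gamma}.
\]
Least squares is an orthogonal projection that fixes $(\theta_i^*)_i$, so $\|\hat B-B^*\|_N^2\le N^{-1}\sum_i|\hat\theta_i-\theta_i^*|^2$. Jensen's inequality gives the error bound. Computing all $\theta_a$ takes $O(N^{\gamma(n+J)})=O(N)$ operations, since $J\le n$. Each evaluation of $v$ then takes $O(1)$ operations, and least squares takes $O(N^3+N^2p)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Here $c,C>0$ depend only on $\M$ and $\bar c$. We first show that $\Gamma'\Omega^{-1}\Gamma\succeq cI$. Since $B^{*\prime}X\in\Theta$ and $E[XX']\succeq I/\bar c$, we have $|B^*|\le C$. For $\Delta\in\R^{p\times J}$ with $|\Delta|=1$, let $f(x)=\Phi_0(B^{*\prime}x,\Delta'x)$. After padding with the constant covariate, each monomial of $\Phi_0$ becomes a product of $K$ linear forms in $x$ of bounded norm. So $f(x)=(I_L\otimes x^{\otimes K})'\zeta$ with $|\zeta|\le C$. By \eqref{eq:local},
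\[
\zeta'\Gamma\Delta\ge E|\Delta'X|^{k+1}\ge c,\qquad\zeta'\Omega\zeta=E|f(X)|^2+|\zeta|^2\le C.
\]
The claim follows from the Cauchy--Schwarz inequality. Consequently $G\Gamma=I$ and $GG'\preceq G\Omega G'\preceq CI$.

Write $O^*(a_N)$ for $O_P(p^{C'}a_N)$, with $C'$ depending only on $\M$. Let $\alpha=\gamma/(k+1)<1/4$. We take $C_1$ so large that each of the finitely many $O^*(N^{-\alpha})$ terms below tends to zero in probability.

The sample Gram matrix of $X$ has error $O^*(N^{-1/2})$, so Theorem \ref{thm:main} gives $B_0-B^*=O^*(N^{-\alpha})$. Within distance $1/(\bar c^2\sqrt p)$ of $B^*$, the index stays in $\Theta$, and the Jacobian of $g$ is Lipschitz with a constant polynomial in $p$. Hence the estimate of $\Gamma$ has error $O^*(N^{-\alpha}+N^{-1/4})$, and that of $\Omega$ has error $O^*(N^{-1/2})$. Since $\Omega\succeq I$ and $\Gamma'\Omega^{-1}\Gamma\succeq cI$, we get $\hat G-G=O^*(N^{-\alpha})$.

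Let $\Delta_t=B_t-B^*$ and $\xi_t=(\hat g_t-g)(B_{t-1})$. Given the earlier parts of the sample, $\xi_t$ has mean zero and covariance at most $C\Omega/N$, because $E[mm'\mid X]\preceq I$. So $\xi_t=O^*(N^{-1/2})$ and $E|G\xi_t|^2\le Cp/N$. Moreover,
\[
\Delta_t=-G\xi_t-(\hat G-G)(\Gamma\Delta_{t-1}+\xi_t)-\hat G\big[g(B_{t-1})-\Gamma\Delta_{t-1}\big].
\]
If $\Delta_{t-1}=O^*(N^{-\alpha})$, the last two terms are $O^*(N^{-\alpha})(|\Delta_{t-1}|+N^{-1/2})$. By induction, $\Delta_t=O^*(N^{-\min\{(t+1)\alpha,1/2\}})$. Since $T\alpha\ge1/2$, it follows that
\[
\Delta_T=-G\xi_T+N^{-1/2}O^*(N^{-\alpha})=O_P(\sqrt{p/N}).
\]
All matrices involved have $O(N)$ rows and columns when $C_1\ge K$, which gives the operation count.
\end{proof}

\section{Proofs of Theoretical Results in Section \ref{sec:binary}}

\begin{proof}[Proof of Theorem \ref{thm:late}]
With $\theta=\theta(u)$,
\[
\bar v_{i1}(u)=\int_0^{\theta_0}s_0+\int_0^{\theta_1}s_1-2\tau,\qquad\bar v_{i2}(u)=\int_0^{\theta_0}c_0-\int_0^{\theta_1}c_1.
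\]
The first expression is $-2\tau$ at $u_1=0$ and $2-2\tau$ at $u_1=1$. If $u_2=1$, then $\theta_0=1$ or $\theta_1=0$. Since $\int_0^1c_0=\int_0^1c_1$, the second expression is then nonnegative. Symmetrically, it is nonpositive if $u_2=0$. So \eqref{eq:out} holds with $\sigma=2/\kappa$. Both expressions vanish at $\theta_i^*$. Writing $\delta=\theta(u)-\theta_i^*$, we therefore have
\[
\bar v_{i1}=a_0\delta_0+a_1\delta_1,\qquad\bar v_{i2}=b_0\delta_0-b_1\delta_1,\qquad a_0,a_1,b_0,b_1\in[\kappa,1/\kappa].
\]

Let $\ell=\lceil\log_2(1/\kappa)\rceil$, and define two polynomials of odd degree $K$:
\[
\Phi_1(\delta)=\prod_{j=-\ell}^{\ell}(2^j\delta_0+2^{-j}\delta_1)^{2\ell+1},\qquad\Phi_2(\delta)=\Phi_1(\delta_0,-\delta_1).
\]
We claim that, for all $\delta$ and all coefficients in $[\kappa,1/\kappa]$,
\begin{equation}\label{eq:newman}
\Phi_1(\delta)(a_0\delta_0+a_1\delta_1)+\Phi_2(\delta)(b_0\delta_0-b_1\delta_1)\ge\tfrac\kappa2|\delta|^{K+1}.
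\end{equation}
The left side is even in $\delta$, and changing the sign of $\delta_1$ exchanges the roles of the two terms. So assume $\delta_0,\delta_1\ge0$. Pairing the factors $j$ and $-j$ gives $\Phi_1\ge(\delta_0+\delta_1)^K$. The first term is at least $\kappa(\delta_0+\delta_1)\Phi_1$.

If $\delta_1\le4^{-\ell}\delta_0$, both factors of the second term are nonnegative, because $4^{-\ell}\le\kappa^2$. If $\delta_1\ge4^\ell\delta_0$, both are nonpositive. In the remaining case, $\delta_1/\delta_0$ is within a factor $2$ of some $4^j$ with $|j|\le\ell$. For this $j$,
\[
|2^j\delta_0-2^{-j}\delta_1|\le\tfrac13(2^j\delta_0+2^{-j}\delta_1).
\]
Hence $|\Phi_2|\le3^{-2\ell-1}\Phi_1\le\kappa^2\Phi_1/2$, and the second term is at least $-\kappa(\delta_0+\delta_1)\Phi_1/2$. This proves \eqref{eq:newman}.

Take $f_a(x)=(\Phi_1,\Phi_2)(\theta(a)-B^{*\prime}x)$. On $[-1,1]^2$, both polynomials and their gradients are bounded by $\exp(O(\ell^3))$, and $\theta(\cdot)$ is Lipschitz. So
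\[
\sum_a\lambda_a(u)f_a(x_i)'\bar v_i(u)\ge\tfrac\kappa2|\theta(u)-\theta_i^*|^{K+1}-h\exp(O(\ell^3)).
\]
Apply Lemma \ref{lem:play} with $n=2$ and $\gamma=1/6$, and conclude as in Step 4 of the proof of Theorem \ref{thm:main}.
\end{proof}

The lower bound hides the signal from low-degree polynomials, as in Diakonikolas, Kane and Stewart (2017). It uses the Fourier argument of Blum et al.\ (1994) and the set systems of Nisan and Wigderson (1994).

Let $r=20k$. A \emph{ball} is a Hamming ball of radius $k$ in $\{-1,1\}^r$. Call a function on a cube \emph{flat} if its Fourier coefficients of degrees $1,\dots,k$ vanish.

\begin{lemma}\label{lem:cube}
Let $U$ be a ball.
\begin{enumerate}
\item[(i)] There is a linear operator $\mathcal E_U$ on functions on $\{-1,1\}^r$ such that $\mathcal E_Ug$ vanishes outside $U$, has the same Fourier coefficients as $g$ up to degree $k$, and satisfies $\|\mathcal E_Ug\|_\infty\le4^r\|g\|_\infty$.
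\item[(ii)] There is a set $V$, disjoint from $U$ and containing a ball $U'$, whose indicator is flat.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Identify a point with the set of coordinates in which it differs from the center of $U$. By M\"obius inversion, a polynomial $f$ of degree at most $k$ satisfies
\[
f(x)=\sum_{T\subseteq x,\,|T|\le k}\ \sum_{y\subseteq T}(-1)^{|T\setminus y|}f(y)=:\sum_{y\in U}w(x,y)f(y),
\]
where $|w(x,y)|\le2^r$. For $y\in U$, set $\mathcal E_Ug(y)=\sum_xw(x,y)g(x)$. Then $\mathcal E_Ug$ and $g$ have the same inner product with every such $f$.

(ii) Identify the cube with $\mathbb F_2^r$, with $U$ centered at zero. Let $\mathcal G$ be the subgroup generated by $\lceil\log_2|U|\rceil$ independent uniform elements. Each of the $|U|-1$ characters of degree $1,\dots,k$ is trivial on $\mathcal G$ with probability at most $1/|U|$. So we can choose $\mathcal G$ such that none is, and then every coset of $\mathcal G$ has a flat indicator. Let $V$ be the complement of $U+\mathcal G$, which is a union of cosets. We have $|\mathcal G|\le2|U|$ and $|U|\le(20e)^k<2^{6k}$, so $|U+U+\mathcal G|<2^r$. For any $y\notin U+U+\mathcal G$, the ball $U'=y+U$ lies in $V$.
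\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{Step 1: Flat extensions.} The model will depend on two disjoint blocks of covariates, $x^0,x^1\in\{-1,1\}^r$. Let $\mathcal E_U^d$ act on block $d$. Suppose that $g\ge0$ vanishes unless $x^d\in U$. With $V,U'$ from Lemma \ref{lem:cube}, set
\[
\mathcal L_U^dg=g-\mathcal E_{U'}^dg+4^r\|g\|_\infty1\{x^d\in V\}.
\]
This function is flat and nonnegative, and it equals $g$ where $x^d\in U$.

\emph{Step 2: The model.} Let $t_d=(8r)^{-1}\sum_jx^d_j$ and $\theta_d^*=1/2+t_d\in[3/8,5/8]$. Let $U^\pm$ be the balls centered at $\pm(1,\dots,1)$. The values of $\theta_d^*$ are spaced $1/(4r)$ apart. Let $I^+$ be the gap just below its smallest value on $U^+$, and $I^-$ the gap just above its largest value on $U^-$. Let $\upsilon_+,\upsilon_-,\upsilon_{\rm lo},\upsilon_{\rm hi}$ be the uniform densities on $I^+$, $I^-$, $[0,1/4]$ and $[3/4,1]$. For a small $\eta>0$, let $\bar g$ equal $\eta$ on $(1/4,3/4)$ and $2-\eta$ on the rest of $[0,1]$. A triple $(\alpha^+,\alpha^-,\beta)$ defines the function
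\begin{equation}\label{eq:dens}
\bar g+\eta\big[\alpha^+(\upsilon_+-\upsilon_{\rm hi})+\alpha^-(\upsilon_--\upsilon_{\rm lo})+\beta(\upsilon_{\rm lo}-\upsilon_{\rm hi})\big].
\end{equation}
It integrates to one, and its integral up to $\theta_d^*$ is
\begin{equation}\label{eq:cdf}
\tfrac12+\eta\big[t_d+\alpha^+1\{x^d\in U^+\}-\alpha^-1\{x^d\in U^-\}+\beta\big].
\end{equation}
Write $a=a_+-a_-$ for the decomposition into positive and negative parts, and define
\[
a=\mathcal E^0_{U^+}\mathcal E^1_{U^+}(t_1-t_0),\qquad\xi=t_1+a_-,\qquad b=\mathcal E^0_{U^+}\mathcal E^1_{U^-}(-\xi-t_0-t_1).
\]
Let compliers, never-takers and always-takers each have probability $1/3$, and let $Z$ be an independent fair coin. Use the following outcome densities.
\[
\begin{array}{l|c|c|c}
&d&(\alpha^+,\alpha^-,\beta)&\text{bracket in \eqref{eq:cdf}}\\\hline
Y_0\text{ of compliers}&0&(\mathcal L^0_{U^+}a_+,\ 0,\ t_1-t_0-a)&\xi\\
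Y_1\text{ of compliers}&1&(\mathcal L^1_{U^+}a_-,\ 0,\ 0)&\xi\\
Y_0\text{ of never-takers}&0&(\mathcal L^0_{U^+}b_+,\ 0,\ -\xi-t_0-t_1-b)&b_--\xi-t_1\\
Y_1\text{ of always-takers}&1&(0,\ \mathcal L^1_{U^-}b_-,\ 0)&t_1-b_-
\end{array}
\]
All entries of the triples are flat and bounded by some $\Lambda=2^{O(k)}\ge1$, and $\alpha^\pm\ge0$. With $\eta=1/(16\Lambda)$, each function \eqref{eq:dens} lies between $\eta$ and $r$. Hence $c_d\ge\eta/3$ and $s_d\le r$. The density bounds of Assumption \ref{ass:late} follow if the absolute constant $c$ is small enough.

For either value of $z$, the three relevant brackets sum to zero. So $P(Y\le\theta_D^*\mid X,Z)=1/2$. Given $X$, the increasing map that carries the compliers' law of $Y_0$ to their law of $Y_1$ sends $\theta_0^*$ to $\theta_1^*$. Use this map to link $Y_0$ and $Y_1$ for all three types. Then rank invariance holds, and $\theta_d^*$ is the conditional median of $Y_d$.

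Let $f(w\mid x)$ be the conditional density of $W=(Y,D,Z)$ with respect to the product of Lebesgue and counting measures, which has total mass $4$. It is at most $r$, and it is flat in $x$ for each $w$. Let $\bar f(w)$ be its average over $x$.

\emph{Step 3: Part (i).} The law $\bar f$ satisfies the same density bounds. Under it, the difference of the two moments vanishes along a continuous curve from $(0,0)$ to $(1,1)$, and along this curve their sum goes from $-1$ to $1$. So both moments vanish at some $\bar\theta$. Let $\bar B'x\equiv\bar\theta$. By flatness, each expectation in (i) equals the mean of the polynomial instrument times a moment under $\bar f$ at $\bar\theta$, and so is zero. Also $|\bar B-B^*|^2\ge2r/(8r)^2>\varepsilon^2$.

\emph{Step 4: Part (ii).} For large $p$, Bertrand's postulate gives a prime $R\ge2r$ with $(p-1)/(4r)\le R\le(p-1)/(2r)$. Arrange $2rR$ of the covariates in $2r$ rows of length $R$. A polynomial of degree at most $k$ over $\mathbb F_R$, evaluated at $2r$ fixed distinct points, selects one covariate in each row. Use the first $r$ selected covariates as $x^0$ and the others as $x^1$. This gives $R^{k+1}$ models, indexed by the selected sets $S$, all with the same $\bar f$. Two sets share at most $k$ elements. Hence the squared distance between two coefficient matrices is at least $2(2r-k)/(8r)^2>(2\varepsilon)^2$.

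Let $E_0$ be the expectation when $W$ has density $\bar f$ and is independent of $X$. For a query $q$, let $\hat q_w$ and $\hat f_w$ be the Fourier coefficients of $q(\cdot,w)$ and $f(w\mid\cdot)$. By flatness,
\[
E_Sq-E_0q=\int\sum_{T\subseteq S,\,|T|>k}\hat q_w(T)\hat f_w(T)\,dw.
\]
Parseval's identity gives $\int\sum_T\hat f_w(T)^2dw\le r$ and $\int\sum_T\hat q_w(T)^2dw\le4$. A set $T$ with $|T|>k$ lies in at most one $S$. So the Cauchy--Schwarz inequality gives $\sum_S(E_Sq-E_0q)^2\le4r$. Thus $E_0q$ is a valid answer in all but at most $4r/\epsilon^2$ models.

Let the oracle answer $E_0q$ whenever this is valid, and fix the random seed of the algorithm. In all but at most $4rQ/\epsilon^2$ models, the algorithm receives the same answers and returns the same matrix. That matrix is within $\varepsilon$ of at most one $B^*$. Averaging over the seed gives $R^{k+1}/2\le1+4rQ/\epsilon^2$, which proves (ii).
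\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Blum, A., M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich (1994): ``Weakly learning DNF and characterizing statistical query learning using Fourier analysis,'' \emph{STOC}.

Chen, L.-Y. and S. Lee (2018): ``Exact computation of GMM estimators for instrumental variable quantile regression models,'' \emph{Journal of Applied Econometrics}, 33.

Chernozhukov, V. and C. Hansen (2005): ``An IV model of quantile treatment effects,'' \emph{Econometrica}, 73.

Chernozhukov, V. and C. Hansen (2006): ``Instrumental quantile regression inference for structural and treatment effect models,'' \emph{Journal of Econometrics}, 132.

Diakonikolas, I., D. Kane, and M. Ma (2026): ``Robust learning of multi-index models under logconcave distributions via weak partial learners,'' arXiv:2610.41961.

Diakonikolas, I., D. Kane, and A. Stewart (2017): ``Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures,'' \emph{FOCS}.

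Dom\'inguez, M. and I. Lobato (2004): ``Consistent estimation of models defined by conditional moment restrictions,'' \emph{Econometrica}, 72.

Farina, G. and J. C. Perdomo (2026): ``Defensive generation,'' arXiv:2602.21390.

Forneron, J.-J. (2023): ``Noisy, non-smooth, non-convex estimation of moment condition models,'' arXiv:2301.07196.

Forneron, J.-J. and L. Zhong (2023): ``Convexity not required: Estimation of smooth moment condition models,'' arXiv:2304.14386.

Foster, D. and S. Hart (2021): ``Forecast hedging and calibration,'' \emph{Journal of Political Economy}, 129.

Foster, D. and R. Vohra (1997): ``Calibrated learning and correlated equilibrium,'' \emph{Games and Economic Behavior}, 21.

Gollakota, A., P. Gopalan, A. Klivans, and K. Stavropoulos (2023): ``Agnostically learning single-index models using omnipredictors,'' arXiv:2306.10615.

H\'ebert-Johnson, \'U., M. Kim, O. Reingold, and G. Rothblum (2018): ``Multicalibration: Calibration for the (computationally-identifiable) masses,'' \emph{ICML}.

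Imbens, G. and J. Angrist (1994): ``Identification and estimation of local average treatment effects,'' \emph{Econometrica}, 62.

Kaido, H. and K. W\"uthrich (2021): ``Decentralization estimators for instrumental variable quantile regression models,'' \emph{Quantitative Economics}, 12; arXiv:1812.10925.

Kakade, S. and D. Foster (2008): ``Deterministic calibration and Nash equilibrium,'' \emph{Journal of Computer and System Sciences}, 74.

Kakade, S., A. Kalai, V. Kanade, and O. Shamir (2011): ``Efficient learning of generalized linear and single index models with isotonic regression,'' \emph{NeurIPS}.

Kaplan, D. and Y. Sun (2017): ``Smoothed estimating equations for instrumental variables quantile regression,'' \emph{Econometric Theory}, 33.

Kearns, M. (1998): ``Efficient noise-tolerant learning from statistical queries,'' \emph{Journal of the ACM}, 45.

Lewis, G. and V. Syrgkanis (2018): ``Adversarial generalized method of moments,'' arXiv:1803.07164.

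Mason, P., U. Boscain, and Y. Chitour (2006): ``Common polynomial Lyapunov functions for linear switched systems,'' \emph{SIAM Journal on Control and Optimization}, 45.

Newman, D. J. (1964): ``Rational approximation to $|x|$,'' \emph{Michigan Mathematical Journal}, 11.

Nisan, N. and A. Wigderson (1994): ``Hardness vs randomness,'' \emph{Journal of Computer and System Sciences}, 49.

Noarov, G. and A. Roth (2023): ``The scope of multicalibration: Characterizing multicalibration via property elicitation,'' arXiv:2302.08507.

Osband, K. (1985): \emph{Providing Incentives for Better Cost Forecasting}, Ph.D. thesis, University of California, Berkeley.

Vovk, V., A. Takemura, and G. Shafer (2005): ``Defensive forecasting,'' \emph{AISTATS}.

W\"uthrich, K. (2019): ``A closed-form estimator for quantile treatment effects with endogeneity,'' \emph{Journal of Econometrics}, 210.

Zhu, Y. (2018): ``Learning non-smooth models: Instrumental variable quantile regressions and related problems,'' arXiv:1805.06855.
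\par}
\end{document}
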